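# Masked structural change in dependent functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a shift in the distribution of the predictors can hide a change in the operator of a functional linear model from sequential monitoring. The local power envelope of closed-end procedures turns out to be given by the parallel sum of the predictor covariances before and after the shift. The envelope of open-end procedures does not depend on the shift at all. For a typical shift, in the sense of Baire category, the parallel sum vanishes, so that no closed-end procedure has local power although the operator is identified in both regimes. We construct a procedure that keeps its level for every exogenous predictor sequence under weakly dependent errors. For early changes in the monitored directions, its delay is optimal up to logarithmic factors in the size of the change. For Brownian predictors subject to an arbitrarily small rough gain, the exponent of the optimal delay is a discontinuous function of the exponent of the change.

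## 1 Introduction

Consider curves $X_k,Y_k$ in $L^2=L^2[0,1]$ that arrive one pair at a time and obey

$$Y_k=\Psi_kX_k+\varepsilon_k,\qquad k\ge1, \tag{1.1}$$

with Hilbert–Schmidt operators $\Psi_k$. The first $m$ pairs form a calibration sample. The hypotheses to be monitored are

$$H_0\colon\ \Psi_k=\Psi\ \text{ for all }k,\qquad\quad H_A\colon\ \Psi_k=\Psi+\delta\Delta\,1\{k>j^*\},\quad j^*=m+k^*-1 .$$

The direction $\Delta$ is fixed, while the size $\delta\in(0,1]$ and the time $k^*\ge1$ may depend on $m$.

Aue, Hörmann, Horváth, and Hušková (2014), henceforth AHHH, introduced open-end and closed-end procedures for this problem. They regress the scores of $Y_k$ along its principal components $w_1,\dots,w_q$ on the scores of $X_k$ along its principal components $v_1,\dots,v_p$. The predictors are assumed to remain stationary forever. This assumption is not part of $H_0$, and it is open to doubt in their application, where pollution curves are calibrated in the warm season and monitored into the winter.

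The assumption also matters. Suppose that $\epsilon\langle X_k,v_1\rangle v_{p+1}$ is added to each predictor after time $m$. The first $p$ scores are unaffected, but one coefficient of the score regression moves by $\epsilon\langle\Psi v_{p+1},w_1\rangle$. Unless this number is zero, their procedure treats the shift as a change in $\Psi$.

A shift in the predictors can thus imitate a change in the operator. We ask the converse question: can it *mask* a change from every procedure that controls false alarms, and for how long? Let $C$ and $C_*$ be the predictor covariances before and after the shift, with $C_*$ injective. The answer has three parts.

First, against changes of size $m^{-1/2}$, the information in $mT$ monitoring observations is exactly the parallel sum $C:TC_*$. The familiar factor $T/(1+T)$ is the case $C_*=C$. The information available to an open-end procedure is $C$, whatever $C_*$ may be.

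Second, $C:TC_*$ need not tend to $C$ as $T\to\infty$. Typically it is zero for all $T$. Open-end monitoring is then no longer a limit of closed-end monitoring.

Third, the optimal delay is governed by a regularized parallel sum, and is nearly attained by a procedure that knows neither $C$ nor $C_*$. Without a shift, an early change of size $\delta\gg m^{-1/2}$ requires about $\delta^{-2}$ observations. If Brownian predictors are multiplied by a certain $\beta$-Hölder function arbitrarily close to one, the optimal delay jumps from $\delta^{-2}$ to $\delta^{-2/\beta}$ as $\delta$ falls below $m^{-\beta/2}$.

With finitely many regressors, a shift between nonsingular covariance matrices only affects constants. The parallel sum is then the weight matrix of the test of Chow (1960), and it reappears in the high-dimensional test of Gao and Wang (2022). Hansen (2000) made retrospective tests robust to such shifts. For functional predictors, Horváth, Kokoszka, and Reimherr (2009) compare two samples with possibly different covariances through finitely many components. Kutta, Dierickx, and Dette (2022) test whether the distance between two slopes exceeds a fixed positive bound. The retrospective theory of Horváth and Reeder (2012) and Kumar et al. (2024) assumes stationary predictors, as does the nonparametric monitoring scheme of Bastian, Kutta, and Langer (2026). The control chart of Forcina, Lepore, and Paynabar (2026) is calibrated on the historical sample. Range conditions for root-$m$ estimability go back to van der Vaart (1991). We know of no earlier power envelope or optimal delay for monitoring (1.1) under a predictor shift.

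Section 2 introduces the assumptions and the estimator. Section 3 gives the procedure and the main results, and Section 4 exhibits masking. Sections 5 and 6 contain the proofs.

We close with notation. We write $(y\otimes x)f=\langle x,f\rangle y$ and $\nu_r(X)=(E\|X\|^r)^{1/r}$. For an operator $A$, $A'$ is the adjoint and $\|A\|$ the operator norm. Norms of vectors and sequences are written $|\cdot|$. The letter $K$ denotes varying constants, $\Phi$ is the standard normal distribution function, and $0/0=0$. Limits are taken as $m\to\infty$ unless stated otherwise.

## 2 Estimation under a shift in the predictors

The errors are weakly dependent in the sense of Hörmann and Kokoszka (2010).

**Assumption 2.1.** *The errors are independent of the predictor sequence, and $\varepsilon_k=F(\vartheta_k,\vartheta_{k-1},\dots)$ with iid $\vartheta_k$ and $E\varepsilon_0=0$. For some $r>2$,*

$$\nu_r(\varepsilon_0)+\sum_{\ell\ge1}\nu_r(\varepsilon_0-\varepsilon_0^{(\ell)})<\infty,$$

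*where $\varepsilon_0^{(\ell)}$ is obtained by replacing $\vartheta_{-\ell},\vartheta_{-\ell-1},\dots$ with independent copies.*

Control of false alarms needs no further condition on the predictors, but statements about power do. Call a centered, strictly stationary sequence $(U_k)$ with covariance operator $A$ *regular* if $\nu_\mu(U_1)<\infty$ for some $\mu>4$, the eigenvalues of $A$ are $O(i^{-\chi})$ for some $\chi>1$, and

$$\operatorname{Var}\Big(\sum_{k=1}^n\langle U_k,f\rangle\langle U_k,h\rangle\Big)\le Kn\langle f,Af\rangle\langle h,Ah\rangle,\qquad n\ge1,\ f,h\in L^2. \tag{2.1}$$

Condition (2.1) holds for iid curves whose projections have uniformly bounded kurtosis. By Davydov's inequality it also holds under the moment and mixing conditions of Kumar et al. (2024). It implies that $E\langle U_1,f\rangle^4\le K\langle f,Af\rangle^2$, and that the sample covariance operator is $\sqrt n$-consistent.

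**Assumption 2.2.** *There are regular sequences $(U_k)$ and $(U_k^*)$ with covariances $C$ and $C_*$ such that $X_k=U_k$ for $k\le j^*$ and $X_k=U_k^*$ for $k>j^*$. The eigenvalues of $C$, with eigenfunctions $v_i$, satisfy $\lambda_1>\dots>\lambda_{p+1}$.*

For open-end monitoring, much less is needed after time $m$.

**Assumption 2.3.** *Almost surely, $\sum_{k\ge1}\langle X_k,f\rangle^2/(1+\|X_k\|^2)=\infty$ for all $f\neq0$.*

Under Assumption 2.2 this holds if $(U_k^*)$ is ergodic and $C_*$ is injective, by the ergodic theorem for the operators $U_k^*\otimes U_k^*/(1+\|U_k^*\|^2)$.

The *parallel sum* of nonnegative operators $A$ and $B$ is the nonnegative operator with

$$\langle f,(A:B)f\rangle=\inf_{\phi\in L^2}\big\{\langle\phi,A\phi\rangle+\langle f-\phi,B(f-\phi)\rangle\big\};\tag{2.2}$$

see Anderson and Trapp (1975). It vanishes if and only if the ranges of $A^{1/2}$ and $B^{1/2}$ meet only in zero (Fillmore and Williams (1971)).

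We estimate $\Psi$ by ridge regression with a very small penalty. Let $m\ge3$, $\eta=1/\log m$ and $G_0=\eta I$. Define recursively

$$\omega_k=\min\Big\{1,\frac{\eta}{\langle X_k,G_{k-1}^{-1}X_k\rangle}\Big\},\qquad G_k=G_{k-1}+\omega_kX_k\otimes X_k,$$

with $\omega_k=1$ if $X_k=0$, and put $\hat\Psi_n=(\sum_{k\le n}\omega_kY_k\otimes X_k)G_n^{-1}$. The weights cap the leverage of each curve, a device used for linear bandits by He et al. (2022). They satisfy

$$\omega_kX_k\otimes X_k\le\eta G_{k-1},\qquad \omega_k\ge\min\{1,\eta^2/\|X_k\|^2\}.\tag{2.3}$$

For $n\ge j$, set

$$Z_{j,n}=(\hat\Psi_n-\hat\Psi_j)G_j,\qquad M_{j,n}=G_j-G_jG_n^{-1}G_j .$$

**Theorem 2.1.** *(i) Let Assumption 2.1 and $H_0$ hold. Given the predictors, $Z_{j,n}f$ has squared bias at most $\eta\|\Psi\|^2\langle f,M_{j,n}f\rangle$ and total variance at most $K\langle f,M_{j,n}f\rangle$. Under $H_A$ with $j=j^*$, it is shifted by $\delta\Delta M_{j,n}f$.*

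*(ii) Under Assumption 2.2 with $k^*=1$, for all $x>0$ and $f,h\in L^2$,*

$$m^{-1}\langle f,M_{m,m+\lfloor mx\rfloor}h\rangle\xrightarrow{P}\langle f,(C:xC_*)h\rangle .$$

Thus $M_{j,n}$ measures information, and on this scale the bias is negligible for all predictors. No smoothness of $\Psi$ is required, nor any relation between $C$ and $C_*$.

## 3 Functional monitoring and its limits

We compare recursive estimates, as in Chu, Stinchcombe, and White (1996), but measure time by accumulated information, as in Jennison and Turnbull (1997). Principal components select the monitored directions. They do not truncate the regression.

Let $\hat v_{1,j},\dots,\hat v_{p,j}$ be leading orthonormal eigenfunctions of $j^{-1}\sum_{k\le j}X_k\otimes X_k$, and let $\hat{\mathcal H}_j$ be their span. Responses are reduced by the map $\hat Ly=\hat\Sigma^{-1/2}(\langle y,\hat w_l\rangle)_{l\le q}$, computed from the calibration sample. The $\hat w_l$ may be principal components or fixed functions. Like AHHH, we assume that the normalization is consistent.

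**Assumption 3.1.** *There are a bounded linear map $L\colon L^2\to\mathbb R^q$ and random orthogonal matrices $\hat O$ with $\|\hat L-\hat OL\|=o_P(1)$. Moreover, $\operatorname{Var}(\sum_k\theta_k'L\varepsilon_k)\le\sum_k|\theta_k|^2$ for all finite sequences $\theta_k\in\mathbb R^q$.*

For uncorrelated errors, $\hat\Sigma$ estimates the covariance matrix of the projected errors. In general it estimates an upper bound for $2\pi$ times their spectral density.

Suitable residuals are available whenever $\sum_{k\le m}\|X_k\|^2=O_P(m)$. Indeed, ridge regression with penalty $\sqrt m$ has total squared in-sample bias $O(\sqrt m)$. Its hat matrix has trace $O_P(\sqrt m)$, so by Lemma 5.1 the total variance is of that order too. The sample autocovariances of its residuals therefore differ from those of the errors by $O_P(m^{-1/4})$, uniformly in the lag.

Fix $\gamma\in[0,1/2)$ and let $\hat f_i=\hat v_{i,m}/\langle\hat v_{i,m},G_m\hat v_{i,m}\rangle^{1/2}$. The main detectors are

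$$\hat V_{i,\ell}=\frac{|\hat LZ_{m,m+\ell}\hat f_i|^2}{\hat t_{i,\ell}^{\,2\gamma}},\qquad \hat t_{i,\ell}=\langle\hat f_i,M_{m,m+\ell}\hat f_i\rangle\in[0,1].$$

A second detector shortens the delay at no asymptotic cost in level. With $b_j=(j-m+1)^{2/r}(\log j)^2$, it is

$$\hat U_\ell=\max_{m\le j<m+\ell}\ \frac1{b_j}\ \sup_{f\in\hat{\mathcal H}_j}\frac{|\hat LZ_{j,m+\ell}f|^2}{\langle f,(M_{j,m+\ell}+G_j/j)f\rangle}.$$

Let $\mathcal V$ be the sum of squares of $q$ independent standard Brownian motions. Choose $c$ so that $P(\sup_{t\le1}\mathcal V(t)/t^{2\gamma}<c)=(1-\alpha)^{1/p}$, and define

$$\tau_m=\inf\big\{\ell\ge1\colon\ \max_{i\le p}\hat V_{i,\ell}>c\ \text{ or }\ \hat U_\ell>1\big\}.$$

The closed-end version is terminated at $\ell=\lfloor mT\rfloor$.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 and $H_0$ hold. The predictors and $\Psi$ may depend on $m$, provided that $\|\Psi\|$ stays bounded.*

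*(i) For arbitrary predictors, $\limsup P(\tau_m<\infty)\le\alpha$.*

*(ii) Suppose also that Assumption 2.2 holds with $k^*=1$, and that the $L\varepsilon_k$ are uncorrelated with covariance matrix $I_q$. Then, with $t_i(T)=\langle v_i,(C:TC_*)v_i\rangle/\lambda_i$,*

$$\max_{\ell\le mT}\hat V_{i,\ell}\xrightarrow{\mathcal D}\sup_{0\le t\le t_i(T)}\frac{\mathcal V(t)}{t^{2\gamma}}.$$

*If moreover $C_*=C$, then $P(\tau_m<\infty)\to\alpha$.*

So stationary predictors are least favorable for the level. The limit in (ii) has the form found by AHHH, with $t_i(T)$ in place of $T/(1+T)$. The next result shows that masking does not last forever.

**Theorem 3.2.** *Let Assumptions 2.1, 2.3 and 3.1 hold, and let $X_1,\dots,X_m$ be as in Assumption 2.2. If $H_A$ holds with $\sqrt m\,\delta\to\infty$ and $L\Delta v_i\ne0$ for some $i\le p$, then $P(\tau_m<\infty)\to1$, whatever $k^*$ is.*

We turn to the limits of monitoring. For given laws of the predictors and errors, call a sequence of possibly randomized stopping rules $\tilde\tau_m$ *valid* if $\limsup P(\tilde\tau_m<\infty)\le\alpha$ under $H_0$, along every sequence of operators $\Psi$ that converges in Hilbert–Schmidt norm. Such rules may use knowledge of $C$, $C_*$, the error law, $k^*$ and $\delta\Delta$. The rule $\tau_m$ is valid whenever Assumption 3.1 holds along these sequences.

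For a given alternative, let $\pi(T)$ be the supremum of $\liminf P(\tilde\tau_m\le mT)$ over all valid rules. Define $\pi(\infty)$ in the same way from $P(\tilde\tau_m<\infty)$.

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold, with iid Gaussian errors whose covariance $C_\varepsilon$ is injective. Let $H_A$ hold with $k^*=1$, $\delta=m^{-1/2}$ and $\Delta=C_\varepsilon^{1/2}\Theta$, where $\Theta$ is Hilbert–Schmidt. Then, for $0<T\le\infty$,*

$$\pi(T)=\Phi\big(\Phi^{-1}(\alpha)+s_T\big),\qquad s_T^2=\begin{cases}\operatorname{tr}\,\Theta(C:TC_*)\Theta',&T<\infty,\\ \operatorname{tr}\,\Theta C\Theta',&T=\infty.\end{cases}$$

*The same holds with $\limsup$ in the definition of $\pi$.*

As $T\to\infty$, $C:TC_*$ increases to the absolutely continuous part of $C$ with respect to $C_*$, in the Lebesgue decomposition of Ando (1976). The singular part of $C$ is therefore exactly the information that only open-end procedures can use. It vanishes in finite dimensions when $C_*$ is injective.

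To describe delays, define

$$\mathcal I_f(j,\ell)=\min_{\phi\in L^2}\big\{\|\phi\|^2+j\langle\phi,C\phi\rangle+\ell\langle f-\phi,C_*(f-\phi)\rangle\big\}.\tag{3.1}$$

For $\Delta=\sum_{l\le J}y_l\otimes f_l$ with orthonormal $y_l$, put $\mathcal I_\Delta=\sum_l\mathcal I_{f_l}$. Call $\Delta\ne0$ *monitored* if the $f_l$ lie in the span of $v_1,\dots,v_p$ and $L$ is injective on the span of the $y_l$. With principal components $\hat w_l$, this covers all changes confined to the $pq$ coefficients considered by AHHH.

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 and $H_A$ hold, with $\Delta$ of finite rank, and let $\ell=\ell_m\ge1$.*

*(i) If Assumption 3.1 holds, $\Delta$ is monitored and*

$$\frac{\delta^2\mathcal I_\Delta(j^*,\ell)}{(k^*)^{2/r}(\log j^*)^4}\to\infty,$$

*then $P(\tau_m<k^*+\ell)\to1$.*

*(ii) Let the errors be as in Theorem 3.3, with the $y_l$ in the range of $C_\varepsilon^{1/2}$. If $\delta^2\mathcal I_\Delta(j^*,\ell)\to0$, then every valid rule satisfies $\limsup P(\tilde\tau_m<k^*+\ell)\le\alpha$.*

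For bounded $k^*$, the two conditions differ by the factor $(\log m)^4$. This holds for each individual pair $(C,C_*)$, not merely for the worst pair in a class.

## 4 Masking

In this section $k^*=1$, the predictors are independent and Gaussian, and the errors are as in Theorem 3.3. Statements about delays refer to changes that meet the conditions on $\Delta$ in both parts of Theorem 3.4. Section 4.1 shows that masking is typical, Section 4.2 computes its cost in an example, and Section 4.3 concludes.

### 4.1 Typical shifts

Fix $R>0$ and $\chi>1$. Let $\mathcal C$ be the set of covariance operators whose $i$th eigenvalue is at most $Ri^{-\chi}$ for every $i$. It is complete in trace norm.

**Theorem 4.1.** *Fix a covariance operator $C$, an operator $\Delta$ of finite rank, and sequences $\delta_m\to0$ and $\ell_m\ge1$. There is a dense $G_\delta$ subset of $\mathcal C$ whose elements $C_*$ are injective and satisfy*

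$$C:C_*=0\qquad\text{and}\qquad\liminf\delta_m^2\,\mathcal I_\Delta(m,\ell_m)=0 .$$

That dense operator ranges can meet trivially was discovered by von Neumann; see Fillmore and Williams (1971). The statistical consequences are as follows. Since $C:TC_*\le\max(1,T)(C:C_*)$, we have $\pi(T)=\alpha$ for all finite $T$ and all $\Theta$, whereas $\pi(\infty)$ is the same as without a shift. Taking $\delta_m=1/\log m$ and $\ell_m=\lfloor e^m\rfloor$, a change of size $1/\log m$ stays hidden for exponentially many observations, along a subsequence of $m$. Yet $\tau_m$ eventually finds every monitored change of larger order than $m^{-1/2}$.

### 4.2 A small change in gain

Let $U_k$ be standard Brownian motions and let $U_k^*(t)=u(t)U_k(t)$, where

$$u(t)=1+\epsilon\sum_{i\ge1}2^{-i\beta}\cos(2\pi2^it),\qquad0<\beta<1 .$$

Here $\epsilon>0$ is arbitrary subject to $\epsilon\sum_i2^{-i\beta}\le1/2$. Assumptions 2.2 and 2.3 hold. For $\beta\ge1/2$, the new curves are still Hölder continuous of every order below $1/2$.

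**Theorem 4.2.** *In this model $C:C_*=0$. For every nonzero $f\in C^1[0,1]$, uniformly in $j,\ell\ge1$,*

$$\mathcal I_f(j,\ell)\asymp\min\{j,\ \ell,\ (j+\ell)^\beta\}.$$

The eigenfunctions of $C$ are smooth. Theorem 3.4 therefore gives the following optimal delays for $\delta=m^{-d}$, up to powers of $\log m$.

| Size of the change | No shift | Gain $u$ |
|---|---|---|
| $0<d<\beta/2$ | $m^{2d}$ | $m^{2d}$ |
| $\beta/2<d<1/2$ | $m^{2d}$ | $m^{2d/\beta}$ |
| $d>1/2$ | undetectable | undetectable |

The middle column uses $\mathcal I_f(j,\ell)\asymp\min\{j,\ell\}$, which follows from $jC:\ell C=\frac{j\ell}{j+\ell}C$. At $d=\beta/2$, the delay in the last column jumps from $m^\beta$ to $m$. The reason is that the order of the information stalls at $m^\beta$ for $m^\beta\le\ell\le m$.

### 4.3 Conclusions

A shift that keeps the operator identified costs no open-end power, but it may cost a great deal of time. The results have limitations. The predictors are exogenous, which excludes functional autoregressions. The level may be conservative under serial correlation, the lower bounds concern Gaussian errors, and for late changes Theorem 3.4 loses the factor $(k^*)^{2/r}$. Finite-sample performance has not been studied.

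## 5 Weighted sums in the dependent setting

Assumption 2.1 holds throughout this section. The martingale decomposition below is standard; compare Wu (2005).

**Lemma 5.1.** *For $\xi\in\ell^2$, we have $\nu_r(\sum_k\xi_k\varepsilon_k)\le K|\xi|$. Let $\xi\colon[0,s]\to\ell^2$ satisfy $\xi(0)=0$ and $|\xi(t)-\xi(t')|^2\le|t-t'|$. Then $W(t)=\sum_k\xi_k(t)\varepsilon_k$ has a continuous version, and*

$$\nu_r\Big(\sup_{t\le s}\|W(t)\|/t^\gamma\Big)\le Ks^{1/2-\gamma},\qquad0\le\gamma<1/2,$$

*where $K$ does not depend on $\xi$ or $s$.*

*Proof.* Let $\varepsilon_{k,\ell}=E[\varepsilon_k\mid\vartheta_k,\dots,\vartheta_{k-\ell+1}]$ and $\varepsilon_{k,0}=0$. Jensen's inequality gives $\nu_r(\varepsilon_0-\varepsilon_{0,\ell})\le\nu_r(\varepsilon_0-\varepsilon_0^{(\ell)})$. Hence $d_{k,\ell}=\varepsilon_{k,\ell+1}-\varepsilon_{k,\ell}$ satisfies $\sum_\ell\nu_r(d_{0,\ell})<\infty$.

For fixed $\ell$, the $d_{k,\ell}$ are reverse martingale differences in $k$. Hilbert space martingale differences satisfy $\nu_r(\sum d_k)^2\le K\sum\nu_r(d_k)^2$, by the inequalities of Burkholder (1988) and Minkowski. Therefore

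$$\nu_r\Big(\sum_k\xi_k(\varepsilon_k-\varepsilon_{k,\ell})\Big)\le K|\xi|\sum_{l\ge\ell}\nu_r(d_{0,l}).\tag{5.1}$$

The case $\ell=0$ is the first claim. It gives $\nu_r(W(t)-W(t'))\le K|t-t'|^{1/2}$. As $r>2$, Kolmogorov's continuity theorem (Revuz and Yor (1999), Theorem I.2.1) and scaling yield $\nu_r(\sup_{t\le s}\|W(t)\|)\le K\sqrt s$. Summing over the intervals $[2^{-i-1}s,2^{-i}s]$ gives the weighted bound. □

**Lemma 5.2.** *For $i\le p$, let $W_{m,i}$ be as in Lemma 5.1 with $s=1$, and suppose that the coefficients satisfy $\sup_{t,k}|\xi_{m,i,k}(t)|\to0$. Then every subsequence has a further subsequence along which $(LW_{m,i}(t)/t^\gamma)_{i\le p}$ converges weakly, in the uniform norm, to $(\Gamma_i(t)/t^\gamma)_{i\le p}$. The $\Gamma_i$ are centered and jointly Gaussian, and their covariances are the limits of those of the $LW_{m,i}$.*

*Proof.* Tightness follows from Kolmogorov's criterion away from zero and from Lemma 5.1 near zero. Covariances converge because $r$th moments are bounded.

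A linear combination of values of the processes has the form $\sum_k\theta_{m,k}'L\varepsilon_k$, with $\sum_k|\theta_{m,k}|^2\le K$ and $\sup_k|\theta_{m,k}|\to0$. Replacing $\varepsilon_k$ by $\varepsilon_{k,\ell}$ gives an $\ell$-dependent array that has a bounded sum of variances and satisfies Lyapunov's condition. Its row sums are asymptotically normal whenever their variances converge (Orey (1958)). By (5.1), the error of this replacement tends to zero as $\ell\to\infty$, uniformly in $m$. Every limit law is therefore normal. □

## 6 Proofs

Define $A_n\colon L^2\to L^2\oplus\ell^2$ by

$$A_nh=\big(\sqrt\eta\,h,\ \sqrt{\omega_1}\langle X_1,h\rangle,\dots,\sqrt{\omega_n}\langle X_n,h\rangle,0,\dots\big),$$

so that $A_n'A_{n'}=G_{n\wedge n'}$. For $n\ge j$, let

$$a=a_{j,n}(f)=A_nG_n^{-1}G_jf-A_jf=(a_0,a_1,\dots),\qquad E_{j,n}f=\sum_{k\ge1}\sqrt{\omega_k}\,a_k\varepsilon_k .$$

Also let $\rho_k(\phi)=\langle X_k,\phi-1\{k>j\}f\rangle$ and

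$$e(\phi)=A_n(\phi-f)+A_jf=\big(\sqrt\eta\,\phi,\ \sqrt{\omega_1}\rho_1(\phi),\dots,\sqrt{\omega_n}\rho_n(\phi),0,\dots\big).$$

Part (i) of the first lemma is a ridge version of the orthogonality of recursive residuals in Brown, Durbin, and Evans (1975).

**Lemma 6.1.** *(i) $\langle a_{j,n}(f),a_{j,n'}(h)\rangle=\langle f,M_{j,n\wedge n'}h\rangle$.*

*(ii) $a_k^2\le4\eta\langle f,G_jf\rangle$ for $k\ge1$.*

*(iii) Under $H_0$, $Z_{j,n}f=E_{j,n}f-\sqrt\eta\,\Psi a_0$. Under $H_A$ with $j\le j^*\le n$, the term $\delta\Delta(G_n-G_{j^*})G_n^{-1}G_jf$ is added.*

*(iv) With $\hat\phi=f-G_n^{-1}G_jf$, we have $e(\hat\phi)=-a$. For any $\phi$, with $R=A_n'e(\phi)$,*

$$|e(\phi)|^2-|a|^2=|e(\phi)+a|^2=\langle R,G_n^{-1}R\rangle .$$

*Proof.* Part (i) follows by expanding the inner product. For (ii), the first inequality in (2.3) gives $\omega_k\langle X_k,h\rangle^2\le\eta\langle h,G_nh\rangle$ whenever $k\le n$. Apply this to both terms of $a_k$, and use $G_jG_n^{-1}G_j\le G_j$.

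Next, $A_n'a=0$, that is, $\sum_k\sqrt{\omega_k}a_kX_k=-\sqrt\eta\,a_0$. Since $Z_{j,n}f=\sum_k\sqrt{\omega_k}a_kY_k$, part (iii) follows from (1.1). Finally, $e(\phi)+a=A_n(\phi-\hat\phi)$ is orthogonal to $a$, and $R=G_n(\phi-\hat\phi)$. This gives (iv). □

**Lemma 6.2.** *Let Assumption 2.2 hold with $k^*=1$. Let $x\ge0$, $n=m+\lfloor mx\rfloor$, $\bar C=C+xC_*$ and $N=\#\{k\le n\colon\omega_k<1\}$. For some $\kappa\in(0,1/2)$,*

$$N=O_P(m^{1-2\kappa}),\qquad\|G_n/m-\bar C\|=O_P(m^{-\kappa}).$$

*For $x=0$, only the calibration sample is involved.*

*Proof.* By Weyl's inequality, the eigenvalues $\bar\lambda_i$ of $\bar C$ are $O(i^{-\chi})$ for some $\chi>1$. At step $k$, the determinant of $G_k/\eta$ is multiplied by $1+\omega_k\langle X_k,G_{k-1}^{-1}X_k\rangle$. This factor equals $1+\eta$ if $\omega_k<1$. Hadamard's inequality in an eigenbasis of $\bar C$ and Jensen's inequality give

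$$E[N]\log(1+\eta)\le\sum_i\log(1+m\bar\lambda_i/\eta)=O\big((m/\eta)^{1/\chi}\big).$$

So any $\kappa$ with $0<2\kappa<1-1/\chi$ will do. The second claim follows from (2.1) and

$$\Big\|\sum_{k\le n}(1-\omega_k)X_k\otimes X_k\Big\|\le N^{1/2}\Big(\sum_{k\le n}\|X_k\|^4\Big)^{1/2}.\qquad\square$$

The next lemma shows that no information is lost to overfitting, although the penalty tends to zero.

**Lemma 6.3.** *In the setting of Lemma 6.2, let $x>0$ and $a=a_{m,n}(f)$. Then*

$$|a|^2/m\xrightarrow{P}\langle f,(C:xC_*)f\rangle,\qquad\|a_0\|^2+\sum_{k\ge1}(1-\omega_k)a_k^2=o_P(m).$$

*Proof.* Write $\ell=\lfloor mx\rfloor$ and $\iota=\langle f,(C:xC_*)f\rangle$. Let $\phi_0$ minimize

$$Q(\phi)=\eta\|\phi\|^2+m\langle\phi,C\phi\rangle+\ell\langle f-\phi,C_*(f-\phi)\rangle .$$

Inserting fixed functions $\phi$ shows that $\limsup Q(\phi_0)/m\le\iota$. The last two terms of $Q(\phi_0)$ add up to at least $\iota\ell/x$. Hence $Q(\phi_0)/m\to\iota$ and $\eta\|\phi_0\|^2=o(m)$.

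The variables $\zeta_k=\rho_k(\phi_0)$ thus have bounded second, and hence fourth, moments. All sums below run over $k\le n$. By (2.3), Hölder's inequality and Lemma 6.2,

$$D:=\sum_{\omega_k<1}\frac{\zeta_k^2}{\omega_k}\le\eta^{-2}\Big(\sum\zeta_k^4\Big)^{1/2}\Big(\sum\|X_k\|^\mu\Big)^{2/\mu}N^{1/2-2/\mu}=o_P(m).$$

Together with (2.1), this gives $|e(\phi_0)|^2=Q(\phi_0)+o_P(m)$. By Lemma 6.1(iv), both claims follow once we show that $\|R\|_G^2=o_P(m)$, where $R=A_n'e(\phi_0)$ and $\|h\|_G^2=\langle h,G_n^{-1}h\rangle$.

The first-order condition for $\phi_0$ is $\eta\phi_0+\sum E[\zeta_kX_k]=0$. Therefore $R=R_1-R_2$, with

$$R_1=\sum(\zeta_kX_k-E[\zeta_kX_k]),\qquad R_2=\sum(1-\omega_k)\zeta_kX_k .$$

The Cauchy–Schwarz inequality gives $\langle R_2,h\rangle^2\le D\langle h,G_nh\rangle$ for all $h$, so $\|R_2\|_G^2\le D$.

By (2.1), $E\langle R_1,h\rangle^2\le Km\langle h,\bar Ch\rangle$. Let $\Pi$ project onto the eigenfunctions of $\bar C$ with eigenvalue above $m^{-\kappa/2}$. Then

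$$E\|(I-\Pi)R_1\|_G^2\le K\eta^{-1}m\sum_i\min\{\bar\lambda_i,m^{-\kappa/2}\}=o(m).$$

Moreover, $\Pi R_1=\bar Cz$ with $\|z\|^2=O_P(m^{1+\kappa})$. Writing $\bar C=G_n/m+(\bar C-G_n/m)$, we obtain

$$\|\Pi R_1\|_G^2\le\frac{2\langle z,G_nz\rangle}{m^2}+\frac2\eta\Big\|\bar C-\frac{G_n}m\Big\|^2\|z\|^2=O_P\Big(m^\kappa+\frac{m^{1-\kappa}}\eta\Big)=o_P(m).\qquad\square$$

**Lemma 6.4.** *Let Assumption 2.2 hold and fix $f$. If $\mathcal I=\mathcal I_f(j^*,\ell)\to\infty$, then $\eta^2\mathcal I/\langle f,M_{j^*,j^*+\ell}f\rangle=O_P(1)$.*

*Proof.* Take $j=j^*$ and $n=j+\ell$. Let $\phi_0$ be the minimizer in (3.1), and put

$$\zeta_k=\rho_k(\phi_0),\qquad R=\sum_{k\le n}\zeta_kX_k,\qquad S=-\sum_{j<k\le n}\zeta_k\langle X_k,f\rangle .$$

The first-order condition $\phi_0+jC\phi_0=\ell C_*(f-\phi_0)$ gives $ER=-\phi_0$ and $ES=\mathcal I$. Since $\|\phi_0\|^2+\sum E\zeta_k^2=\mathcal I$, condition (2.1) yields

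$$\operatorname{Var}S+E\|R\|^2+\sum_{k\le n}E[\zeta_k^2(1+\|X_k\|^2)]\le K\mathcal I .$$

In particular, $S/\mathcal I\to1$ in probability. Now $S=\sum_k\zeta_k\rho_k(\hat\phi)-\langle R,\hat\phi\rangle$. By the Cauchy–Schwarz inequality, (2.3) and Lemma 6.1,

$$S^2\le|e(\hat\phi)|^2\Big(\sum_{k\le n}\frac{\zeta_k^2}{\omega_k}+\frac{\|R\|^2}\eta\Big)=\langle f,M_{j,n}f\rangle\,O_P(\mathcal I/\eta^2).\qquad\square$$

**Lemma 6.5.** *Let Assumption 2.3 hold and fix $m$. Almost surely, $G_n^{-1}h\to0$ as $n\to\infty$ for all $h\in L^2$.*

*Proof.* Put $f_n=G_n^{-1}h$. This sequence is bounded, and $\langle h,f_n\rangle$ decreases to a limit $\iota\ge0$. For $n\ge n_0$, we have $\langle f_n,G_{n_0}f_n\rangle\le\langle h,f_n\rangle\le\|h\|^2/\eta$. A weak limit point $f$ of $(f_n)$ thus satisfies $\sup_{n_0}\langle f,G_{n_0}f\rangle<\infty$. By (2.3) and Assumption 2.3, $f=0$. Hence $\iota=\langle h,f\rangle=0$, and $\eta\|f_n\|^2\le\langle h,f_n\rangle\to0$. □

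**Proof of Theorem 2.1.** Part (i) follows from Lemmas 5.1 and 6.1. Part (ii) follows from Lemmas 6.1(i) and 6.3 by polarization. □

**Proof of Theorem 3.1.** We condition on the predictors. Fix $j$ and $f$, and let $t_n=\langle f,M_{j,n}f\rangle$. Interpolate linearly between the values $a(t_n)=a_{j,n}(f)$, and continue the path by its limit for $t\ge\lim t_n$. By Lemma 6.1(i), $\langle a(s),a(t)\rangle$ is the covariance function of $E[B(t)\mid B(t_n),n\ge j]$, where $B$ is a Brownian motion. With $\xi_k(t)=\sqrt{\omega_k}a_k(t)$, $k\ge1$, it follows that

$$\min(s,t)-\langle\xi(s),\xi(t)\rangle\ \text{ is a nonnegative definite kernel.}\tag{6.1}$$

So Lemma 5.1 applies, and $W(t_n)=E_{j,n}f$.

*Step 1: the second detector is negligible.* Fix $j$, and let $N_n$ be the quadratic form of $M_{j,n}+G_j/j$ on $\hat{\mathcal H}_j$. It increases with $n$, and $N_n\le(j+1)N_j$. Group the indices $n$ by the value of $\lfloor\log_2(\det N_n/\det N_j)\rfloor$. There are $O(\log j)$ groups, and $N_{n_0}\le N_n\le2N_{n_0}$ in a group with first element $n_0$.

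Let $h_1,\dots,h_p$ be orthonormal for $N_{n_0}$. Throughout the group,

$$\sup_{f\in\hat{\mathcal H}_j}\frac{\|E_{j,n}f\|^2}{N_n(f)}\le\sum_{i\le p}\|E_{j,n}h_i\|^2,\qquad\langle h_i,M_{j,n}h_i\rangle\le2 .$$

By Lemma 5.1 and Markov's inequality, the probability that this supremum exceeds $\epsilon b_j$ for some $n\ge j\ge m$ is at most

$$K_\epsilon\sum_{j\ge m}\frac{(\log j)^{1-r}}{j-m+1}=O\big((\log m)^{2-r}\big).$$

The bias satisfies $\eta\|\Psi a_0\|^2\le\eta\|\Psi\|^2N_n(f)$, and $\|\hat L\|=O_P(1)$. Hence $\sup_\ell\hat U_\ell=o_P(1)$.

*Step 2: the level.* Let $W_{m,i}$ be the process belonging to $j=m$ and $f=\hat f_i$. By Lemma 6.1(iii), Lemma 5.1 and Assumption 3.1, uniformly in $\ell$,

$$\hat V_{i,\ell}^{1/2}=|LW_{m,i}(\hat t_{i,\ell})|/\hat t_{i,\ell}^{\,\gamma}+o_P(1).\tag{6.2}$$

For any choice of deterministic predictors for each $m$, Lemma 5.2 applies by Lemma 6.1(ii). By (6.1) and Assumption 3.1, the covariance of each limit $\Gamma_i$ is dominated by that of $q$-dimensional Brownian motion.

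We use two facts about centered Gaussian laws and symmetric convex sets. Decreasing the covariance does not decrease the probability of such a set (Anderson (1955)). The probability of an intersection of such sets is at least the product of their probabilities (Royen (2014)). Applying both on finite grids and passing to the limit gives, for all $y>0$,

$$P\Big(\max_{i\le p}\sup_{t\le1}\frac{|\Gamma_i(t)|^2}{t^{2\gamma}}<y\Big)\ge P\Big(\sup_{t\le1}\frac{\mathcal V(t)}{t^{2\gamma}}<y\Big)^p .$$

By the portmanteau theorem, the same lower bound holds asymptotically with $LW_{m,i}$ in place of $\Gamma_i$. It is uniform over deterministic predictors, since these were arbitrary, and so it holds for random ones. Letting $y\uparrow c$ and using (6.2) proves (i).

*Step 3: the limit.* Sample eigenfunctions of simple eigenvalues converge, up to sign, at the rate of the covariance estimator (Bosq (2000), Lemma 4.3). With suitable signs, Lemma 6.2 thus gives $\sqrt m\hat f_i\to v_i/\sqrt{\lambda_i}$ in probability. Since $|a_{m,n}(f)|^2\le\|G_m\|\|f\|^2$, we may replace $\hat f_i$ by $v_i/\sqrt{m\lambda_i}$ in applying Lemma 6.3.

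Pass to a subsequence along which these convergences hold almost surely for all rational $x$, and fix the predictors. By (2.2), $t_i$ is concave with $0\le t_i(x)\le Kx$, and hence continuous. Monotonicity then gives $\hat t_{i,\lfloor mx\rfloor}\to t_i(x)$ uniformly on $[0,T]$. Both parts of Lemma 6.3, together with Lemma 6.1(i), show that every limit in Lemma 5.2 satisfies

$$\operatorname{Cov}\big(\Gamma_i(t_i(x)),\Gamma_{i'}(t_{i'}(x'))\big)=\frac{\langle v_i,(C:(x\wedge x')C_*)v_{i'}\rangle}{\sqrt{\lambda_i\lambda_{i'}}}\,I_q .$$

So $\Gamma_i$ is a Brownian motion on $[0,t_i(T)]$, and (6.2) gives the stated limit. If $C_*=C$, then $C:xC_*=\frac x{1+x}C$ and these Brownian motions are independent. Letting $T\to\infty$ yields $\liminf P(\tau_m<\infty)\ge\alpha$. □

**Proof of Theorem 3.2.** The noise and bias terms of $Z_{m,n}\hat f_i$ are $O_P(1)$ uniformly in $n$, as in the previous proof. By Lemmas 6.1(iii) and 6.5, the remaining term tends to $\delta\Delta G_m\hat f_i$ as $n\to\infty$. Since $\hat t_{i,\ell}\le1$, Lemma 6.2 with $x=0$ gives

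$$\sup_\ell\hat V_{i,\ell}^{1/2}\ge\delta\sqrt{m\lambda_i}\,\big(|L\Delta v_i|+o_P(1)\big)-O_P(1)\xrightarrow{P}\infty.\qquad\square$$

**Proof of Theorem 3.3.** Let $P_1$ be the law under $H_A$. Let $P_0$ be the law under $H_0$ with the same predictors and the operator $\Psi+\delta C_\varepsilon^{1/2}\Xi$. Given the predictors, the laws of the first $n$ responses are Gaussian translates at Cameron–Martin distance $s$, where

$$s^2=\delta^2\sum_{k\le j^*}\|\Xi X_k\|^2+\delta^2\sum_{j^*<k\le n}\|(\Theta-\Xi)X_k\|^2 .$$

Apply the Neyman–Pearson lemma conditionally, and then Jensen's inequality to the concave function $y\mapsto\Phi(\Phi^{-1}(y)+s_0)$. For any event $\mathcal A$ decided by time $n$ and any $s_0>0$, this gives

$$P_1(\mathcal A)\le\Phi\big(\Phi^{-1}(P_0(\mathcal A))+s_0\big)+P(s>s_0).\tag{6.3}$$

For fixed $\Xi$ the null operators converge to $\Psi$, so the alarm event of a valid rule satisfies $\limsup P_0(\mathcal A)\le\alpha$. If $n=m+\lfloor mT\rfloor$, then

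$$s^2\xrightarrow{P}\operatorname{tr}\,\Xi C\Xi'+T\operatorname{tr}\,(\Theta-\Xi)C_*(\Theta-\Xi)' .$$

The infimum of this limit over $\Xi$ is $s_T^2$: apply (2.2) to finitely many rows of $\Xi$, set the others to zero, and let the number of rows grow. For $T=\infty$, take $\Xi=\Theta$ and $n=\infty$, so that $s^2\to s_\infty^2$. This proves the upper bounds.

For attainment, let $(\sigma_l^2,\varphi_l)$ be the eigenpairs of $C_\varepsilon$, and put $f_l=\Theta'\varphi_l$. For fixed $J$, define

$$S_n=\frac1{\sqrt m}\sum_{l\le J}\frac{\langle Z_{m,n}f_l,\varphi_l\rangle}{\sigma_l},\qquad\hat s_n^2=\frac1m\sum_{l\le J}\langle f_l,M_{m,n}f_l\rangle .$$

If $T<\infty$, take $n=m+\lfloor mT\rfloor$. If $T=\infty$, take the first $n>m$ with $\hat s_n^2\ge m^{-1}\sum_{l\le J}\langle f_l,G_mf_l\rangle-\eta$. This time depends only on the predictors and is finite by Lemma 6.5.

By Lemma 6.1, $S_n/\hat s_n$ is conditionally normal with variance at most one. Its mean is $O(\sqrt\eta)$ under $H_0$ and $\hat s_n+O(\sqrt\eta)$ under $H_A$. Add independent normal noise to make the variance one, and raise an alarm at time $n$ if the result exceeds $-\Phi^{-1}(\alpha)$. This rule is valid.

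By Lemmas 6.2 and 6.3, $\hat s_n^2$ converges in probability to $\sum_{l\le J}\langle f_l,(C:TC_*)f_l\rangle$ if $T<\infty$, and to $\sum_{l\le J}\langle f_l,Cf_l\rangle$ if $T=\infty$. Letting $J\to\infty$ completes the proof. □

**Proof of Theorem 3.4.** (i) Put $j=j^*$ and $M=M_{j,j+\ell}$. Passing to subsequences, we may fix $f=f_l$ with $\mathcal I_f\ge\mathcal I_\Delta/J$. Since $\eta^{-2}\le(\log j)^2$, Lemma 6.4 gives

$$\delta^2\langle f,Mf\rangle/b_j\xrightarrow{P}\infty.\tag{6.4}$$

Let $\hat f$ be the projection of $f$ onto $\hat{\mathcal H}_j$. The eigenfunction bound used in Step 3 gives $\|\hat f-f\|=O_P(j^{-1/2})$. Also $\|M\|\le\|G_j\|=O_P(j)$. Therefore $\|M^{1/2}(\hat f-f)\|$ and $\langle\hat f,G_j\hat f\rangle/j$ are $O_P(1)$. It follows that both $\langle f,M\hat f\rangle$ and $\langle\hat f,(M+G_j/j)\hat f\rangle$ equal $(1+o_P(1))\langle f,Mf\rangle$.

As $L$ is injective on the span of the $y_l$, with probability tending to one

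$$|\hat L\Delta M\hat f|\ge\|\Delta M\hat f\|/K\ge|\langle f,M\hat f\rangle|/K .$$

On this event, Theorem 2.1(i) yields

$$(b_j\hat U_{k^*+\ell-1})^{1/2}\ge(1+o_P(1))\,\delta\langle f,Mf\rangle^{1/2}/K-O_P(1).$$

The claim follows from (6.4).

(ii) Let $\phi_l$ be the minimizer in (3.1) for $f_l$. Use (6.3) with $n=j^*+\ell$ and

$$\Theta=\sum_l(C_\varepsilon^{-1/2}y_l)\otimes f_l,\qquad\Xi=\sum_l(C_\varepsilon^{-1/2}y_l)\otimes\phi_l .$$

The squared Hilbert–Schmidt distance of the null operator from $\Psi$ is $\delta^2\sum_l\|\phi_l\|^2\le\delta^2\mathcal I_\Delta\to0$, so validity applies. Also $Es^2\le K\delta^2\mathcal I_\Delta\to0$. Let $s_0\downarrow0$. The argument applies equally along a subsequence of $m$. □

**Proof of Theorem 4.1.** As an infimum of continuous functions, $\mathcal I_\Delta(m,\ell_m)$ is upper semicontinuous in $C_*$. Hence the sets

$$\mathcal O_k=\{C_*\in\mathcal C\colon\ \delta_m^2\mathcal I_\Delta(m,\ell_m)<1/k\text{ for some }m\ge k\}$$

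are open. To see that they are dense, fix $B\in\mathcal C$ and $\epsilon>0$. Choose $m\ge k$ with $2J\delta_m^2/\epsilon^2<1/k$. Since $C$ and $B$ are compact, there are orthonormal $h_1,\dots,h_J$, orthogonal to $f_1,\dots,f_J$, with $\langle h_l,(mC+\ell_mB)h_l\rangle\le1$. Put

$$A=I+\epsilon\sum_lf_l\otimes h_l,\qquad C_*=A'BA/\|A\|^2 .$$

Then $\|A\|\ge1$, $C_*\in\mathcal C$, and $C_*$ is within $O(\epsilon)$ of $B$ in trace norm. Since $A(f_l-h_l/\epsilon)=-h_l/\epsilon$, the choice $\phi=h_l/\epsilon$ in (3.1) gives $\mathcal I_\Delta(m,\ell_m)\le2J/\epsilon^2$. Thus $C_*\in\mathcal O_k$, and $\bigcap_k\mathcal O_k$ is a dense $G_\delta$ by Baire's theorem.

Apply this also with $\delta_m=m^{-1/2}$, $\ell_m=m$ and $\Delta=y\otimes f$, where $\|y\|=1$ and $f$ runs through a countable dense set. As $\mathcal I_f(m,m)\ge m\langle f,(C:C_*)f\rangle$, we obtain $C:C_*=0$ on a dense $G_\delta$.

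Finally, $C_*$ is injective if and only if $\inf_\phi\|f-C_*\phi\|=0$ for all $f$ in that countable set, which is a $G_\delta$ condition. Injective operators are dense in $\mathcal C$, as one sees by truncating to finite rank and adding small positive eigenvalues on the kernel. Intersecting the three sets completes the proof. □

**Proof of Theorem 4.2.** We have

$$\langle h,Ch\rangle=\int_0^1\Big(\int_t^1h\Big)^2dt,\qquad\langle h,C_*h\rangle=\langle uh,C(uh)\rangle .$$

Let $N$ be the least power of two exceeding $N_0\sqrt{j+\ell}$, where $N_0$ is a large constant. Let $u_N$ be the part of $u$ with frequencies at most $N/4$. Then $u_N\ge1/2$, $\|u-u_N\|_\infty\le KN^{-\beta}$ and $\|\dot u_N\|_\infty\le KN^{1-\beta}$.

*Upper bound.* The choices $\phi=f$ and $\phi=0$ give $\mathcal I_f\le K\min\{j,\ell\}$. Next, let $\psi(t)=2\epsilon^{-1}N^\beta\cos(2\pi Nt)$. The constant term of $u\psi$ is one, and all its other frequencies are at least $N/2$. Take $\phi=\psi u_Nf$, so that

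$$u(\phi-f)=\big[(u\psi-1)u_N+u_N-u\big]f .$$

Both $\psi u_N$ and the bracket contain only frequencies of at least $N/4$, and their Fourier coefficients have absolute sum $O(N^\beta)$. They therefore have primitives bounded by $KN^{\beta-1}$. Integration by parts gives

$$\langle\phi,C\phi\rangle+\langle f-\phi,C_*(f-\phi)\rangle\le KN^{2\beta-2}.$$

Since $\|\phi\|^2\le KN^{2\beta}$, we obtain $\mathcal I_f\le K(j+\ell)^\beta$. In particular, $\langle f,(C:C_*)f\rangle\le\mathcal I_f(j,j)/j\to0$ as $j\to\infty$. Such $f$ are dense, so $C:C_*=0$.

*Lower bound.* Let $g,g_*\in C^1[0,1]$ vanish at zero. Then $|\langle h,g\rangle|\le\langle h,Ch\rangle^{1/2}\|\dot g\|$ for all $h$, and likewise for $g_*$. For any $\phi$,

$$\langle f,ug_*\rangle=\langle\phi,ug_*-g\rangle+\langle\phi,g\rangle+\langle u(f-\phi),g_*\rangle .$$

The Cauchy–Schwarz inequality therefore gives

$$\langle f,ug_*\rangle^2\le\mathcal I_f(j,\ell)\Big(\|ug_*-g\|^2+\frac{\|\dot g\|^2}j+\frac{\|\dot g_*\|^2}\ell\Big).$$

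If $\ell\le j$, fix $g_*$ with $\langle f,ug_*\rangle=1$ and take $g=u_Ng_*$. If $\ell>j$, fix $g$ with $\langle f,g\rangle=1$ and take $g_*=g/u_N$; then $\langle f,ug_*\rangle\ge1/2$ for large $N_0$. In both cases the last factor is at most

$$K\Big(N^{-2\beta}+\frac{N^{2-2\beta}}{j+\ell}+\frac1{\min\{j,\ell\}}\Big)\le\frac K{\min\{j,\ell,(j+\ell)^\beta\}}.\qquad\square$$
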